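# Worst-Case Prediction with Independent Instruments: Optimal Rates Within and Beyond the Training Support

Claude

*Autonomous unpublished manuscript*

## Abstract

In an instrumental variable model, one can predict a response $Y$ from covariates $X$ with the best function whose residual is independent of the instruments $Z$. Saengkyongam et al. (2022) proved that this population target is worst-case optimal if one intervention removes the confounding of the affected covariates and none extends the support of $Z$. We drop the restriction on the support of $Z$ and turn the theorem into a finite sample result with optimal rates. For an $r$-dimensional instrument with an $\alpha$-smooth effect, the minimax excess worst-case risk is of order $(\log n/n)^{2\alpha/(4\alpha+r)}$ within the support. This is faster than is possible without a confounding-removing intervention. Beyond the support, under covariate overlap, the optimal rate is exactly the square root. One estimator attains both rates without knowing $\alpha$. For instruments with finitely many values the rates are $n^{-1/2}$ and $n^{-1/4}$, and the existing estimator HSIC-X-pen attains them. The rates hold for bounded responses, smooth strongly convex losses and function classes with Rademacher complexity of order $n^{-1/2}$. They need no assumption on instrument strength or on identifiability of the causal function.

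## 1. Introduction

Under hidden confounding, a regression of $Y$ on $X$ can lose much of its accuracy once the distribution of an exogenous variable $Z$ changes. One remedy is to use only predictors whose residuals do not react to $Z$ (Rothenhäusler et al., 2021; Christiansen et al., 2022). Saengkyongam et al. (2022) require the residuals to be independent of $Z$. Their Theorem 4.2 shows that the best such predictor is worst-case optimal if the interventions include a partially confounding-removing one. They propose to estimate it by HSIC-X-pen, which combines the training loss with the Hilbert–Schmidt independence criterion (HSIC).

Their theorem leaves two questions open. First, it concerns exact independence in the population. An estimator achieves only approximate independence, and with weak instruments very different functions are approximately invariant. Second, the theorem excludes interventions that extend the support of $Z$, a case the authors name as future work.

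In this work we answer both questions. In Section 2 we prove their identity for arbitrary additional interventions on $Z$ and arbitrary nonnegative losses. We also show that leaving the support costs at most a square root in the excess risk.

In Section 3 we bound the worst-case risk of HSIC-X-pen. For continuous instruments we introduce a multiscale variant, HSIC-X-scan. Neither estimator needs to know which intervention removes the confounding or which covariates are affected by $Z$.

Section 4 contains the main result: the rates in Table 1 are optimal among all estimators, including the logarithmic factors. The proofs are collected in Appendix A.

**Table 1.** Minimax rates for the excess worst-case risk (Theorem 4.1).

| Instrument | Within the support of $Z$ | Beyond the support of $Z$ | Attained by |
|---|---|---|---|
| finitely many values | $n^{-1/2}$ | $n^{-1/4}$ | HSIC-X-pen |
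| dimension $r$, smoothness $\alpha$ | $(\log n/n)^{2\alpha/(4\alpha+r)}$ | $(\log n/n)^{\alpha/(4\alpha+r)}$ | HSIC-X-scan |

### 1.1 Further Related Work

Confounding-removing interventions are due to Christiansen et al. (2022). Koyama and Yamaguchi (2020) and Kühne et al. (2026) use related conditions to prove worst-case optimality for invariant features and stable blankets. Gnecco et al. (2023) obtain worst-case optimality when $Z$ shifts $X$ linearly, and their setting allows unseen values of $Z$. Holovchak et al. (2026) prove residual invariance for a generative method with a nonlinear first stage. These are guarantees for population targets. We are not aware of a risk bound for HSIC-X-pen, or of minimax rates under a confounding-removing intervention.

Gu et al. (2024) give finite sample results for a different notion, invariance of the conditional mean across environments. Bennett et al. (2023) obtain rates for under-identified moment restrictions from a Lagrange multiplier and strong convexity. We use the same idea, with the confounding-removing intervention in the role of the multiplier. One can also minimize an estimate of the worst-case risk directly (Sagawa et al., 2020; Duchi et al., 2023). With finitely many environments, uniform convergence then gives the upper bound $n^{-1/2}$ within the support, so that rate alone is not new.

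HSIC-X-scan combines two existing ideas: minimizing the loss over the acceptance region of a test (Jakobsen and Peters, 2022), and checking residuals at all scales (Davies and Kovac, 2001; Dümbgen and Spokoiny, 2001).

## 2. Generalization Beyond the Support

We consider the structural causal model
$$
X:=g(Z,U,\epsilon_X),\qquad Y:=f^0(X)+h(U,\epsilon_Y),
$$
where $Z\in\mathbb R^r$, $U$, $\epsilon_X$ and $\epsilon_Y$ are jointly independent, $X\in\mathbb R^d$, $Y\in\mathbb R$, and $U$ is hidden. Let $P$ be the training distribution. Let $\mathcal F$ consist of the Borel functions with $\|f\|^2:=E[f(X)^2]<\infty$, and assume $f^0\in\mathcal F$. With the residual $R^f:=Y-f(X)$, put
$$
\mathcal F_{\rm inv}:=\{f\in\mathcal F: R^f\perp\!\!\!\perp Z\text{ under }P\}.
$$

An intervention replaces the law of $Z$ by a law $\pi$ on $\mathbb R^r$ and induces a distribution $P_\pi$. For a loss $\ell$, write $\mathcal R_\pi(f):=E_\pi[\ell(R^f)]$. We write $\mathcal R$ for the training risk and $\mathcal R_z$ for the risk when $Z$ is set to $z$. The target of HSIC-X-pen is a solution of
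$$
\mathcal R^*:=\inf_{f\in\mathcal F_{\rm inv}}\mathcal R(f).\tag{1}
$$

Let $\mathcal I_{\rm in}:=\{\pi:\pi\ll P^Z\}$. For $f\in\mathcal F_{\rm inv}$, the law of $R^f$ is the same under $P$ and under every $\pi\in\mathcal I_{\rm in}$, because $dP_\pi/dP$ is a function of $Z$.

Let $S$ index the covariates that are descendants of $Z$, so that $X^{S^c}$ is a function of $(U,\epsilon_X)$ alone. The main hypothesis of Saengkyongam et al. (2022, Theorem 4.2) is:

**(C)** There is $\pi_*\in\mathcal I_{\rm in}$ such that $X^S\perp\!\!\!\perp U\mid X^{S^c}$ under $P_{\pi_*}$.

**Theorem 2.1 (Generalization to arbitrary interventions on $Z$).** *Assume (C) and let $\ell\ge0$ be measurable.*

*(i) For every set $\mathcal I$ of interventions on $Z$ that contains $\pi_*$,*
$$
\mathcal R^*=\inf_{f\in\mathcal F}\sup_{\pi\in\mathcal I}\mathcal R_\pi(f).
$$

*(ii) Suppose that $\ell$ is strictly convex, $\mathcal R^*<\infty$, and $f^*$ solves (1). Then $R^{f^*}$ has its training distribution under every intervention $\pi$ with $P_\pi^X\ll P_{\pi_*}^X$.*

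Saengkyongam et al. prove (i) for convex losses and $\mathcal I\subseteq\mathcal I_{\rm in}$. They also assume a dominating product measure and equal supports of $P^X$ and $P^X_{\pi_*}$. A general member of $\mathcal F_{\rm inv}$ need not remain invariant at new values of $Z$ (Gnecco et al., 2023). Part (ii) says that under (C) the most predictive member does.

To treat estimators we need a quantitative version. From now on, $\ell\ge0$ is even and twice continuously differentiable with $\ell''\ge2$; the squared loss is the main example. Estimators search over a class $\mathcal H$ of Borel functions $\mathbb R^d\to[-1,1]$. We fix $\kappa\ge1$ and assume:

**(A1)** Condition (C) holds, and $P^X\le\kappa P^X_{\pi_*}$.

**(A2)** $|Y|\le1$ holds $P$-almost surely, and (1) has a solution $f^*\in\mathcal H$.

The inequality in (A1) is a quantitative form of the assumption of equal supports. We place no bound on $d\pi_*/dP^Z$, so the confounding-removing values of $Z$ may be arbitrarily rare.

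Let $\mathcal I_\kappa$ be the set of all interventions with $P_\pi^X\ll P^X$ and $\|dP_\pi^X/dP^X\|^2\le\kappa$, and put $\mathcal I_{\rm out}:=\mathcal I_{\rm in}\cup\mathcal I_\kappa$. Interventions in $\mathcal I_\kappa$ may put all their mass on unseen values of $Z$, where the dependence between $X$ and $U$ is unrestricted. Some overlap in $X$ is needed in general, since the data say nothing about $f^0$ outside the support of $X$.

For $\bullet\in\{{\rm in},{\rm out}\}$, define the *excess worst-case risk*
$$
\mathcal E_\bullet(f):=\sup_{\pi\in\mathcal I_\bullet}\mathcal R_\pi(f)-\inf_{f'\in\mathcal F}\sup_{\pi\in\mathcal I_\bullet}\mathcal R_\pi(f').
$$
Under (C), the subtracted term equals $\mathcal R^*$ in both cases.

**Proposition 2.2 (Stability).** *Assume (A1) and (A2). For all $f\in\mathcal F$,*
$$
\|f-f^*\|^2\le\kappa\,\{\mathcal R_{\pi_*}(f)-\mathcal R^*\}\le\kappa\,\mathcal E_{\rm in}(f).\tag{2}
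$$
*For all $f\in\mathcal H$, with $C$ depending only on $\ell$ and $\kappa$,*
$$
\sup_{\pi\in\mathcal I_\kappa}\mathcal R_\pi(f)-\mathcal R^*\le C\|f-f^*\|,\qquad
\mathcal E_{\rm out}(f)\le C\sqrt{\mathcal E_{\rm in}(f)}.\tag{3}
$$

## 3. Worst-Case Risk of HSIC-based Estimators

We observe $n\ge2$ i.i.d. copies of $(X,Y,Z)$ from $P$ and write $\widehat{\mathcal R}$ for the average training loss. We assume that, for all $m$ and all $x_1,\dots,x_m$,
$$
E\sup_{f\in\mathcal H}\Big|\sum_{i=1}^m\sigma_if(x_i)\Big|\le K\sqrt m,\tag{4}
$$
where the $\sigma_i$ are independent uniform signs. This holds for balls in a reproducing kernel Hilbert space (RKHS) with bounded kernel, such as Sobolev balls of order greater than $d/2$. It also holds for bounded VC-subgraph classes and their convex hulls. We assume that suprema over $\mathcal H$ are measurable and that the minimizers below exist and are measurable.

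We consider two types of instruments.

**(Z1)** $Z$ takes the values $1,\dots,k$, where $k\ge2$, each with probability at least $1/(\kappa k)$.

**(Z2)** $Z$ takes values in $[0,1]^r$ and has a density of at least $1/\kappa$ there. For all $f,f'\in\mathcal H$,
$$
\big[z\mapsto\mathcal R_z(f)-\mathcal R_z(f')\big]_\alpha\le L\|f-f'\|.\tag{5}
$$

Here $\alpha,L>0$, and $[\,\cdot\,]_\alpha$ is the Hölder seminorm on $[0,1]^r$: with $p=\lceil\alpha\rceil-1$, it is the largest $(\alpha-p)$-Hölder constant of a partial derivative of order $p$. By the Cauchy–Schwarz inequality, (5) holds for some $L$ if $z\mapsto dP_z^{X,Y}/dP^{X,Y}$ is $\alpha$-Hölder as a map into $L^2(P^{X,Y})$.

Constants $C,c>0$ may change from line to line. They depend only on $\ell$, $K$, $\kappa$, the kernels, and on $k$ or $(\alpha,r,L)$.

### 3.1 HSIC-X-pen

We use kernels of the form
$$
k_R(y,y')=\int e^{\mathrm i\omega(y-y')}\Lambda_R(d\omega),\qquad
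k_Z(z,z')=\int e^{\mathrm i\theta^\top(z-z')}\Lambda_Z(d\theta),
$$
where $\Lambda_R,\Lambda_Z$ are symmetric probability measures and $\Lambda_R$ has a finite second moment. Their RKHSs are $\mathcal K_R$ and $\mathcal K_Z$. This covers Gaussian kernels and the discrete kernel $\mathbf 1\{z=z'\}$ on the integers. It also covers the Matérn kernel
$$
k_R(y,y')=(1+|y-y'|)e^{-|y-y'|}.\tag{6}
$$
The RKHS of (6) is the Sobolev space $H^2(\mathbb R)$, so it contains a function that equals $\ell$ on $[-2,2]$.

For these kernels,
$$
\mathrm{HSIC}(f)=\iint\Big|E[e^{\mathrm i\omega R^f+\mathrm i\theta^\top Z}]-E[e^{\mathrm i\omega R^f}]\,E[e^{\mathrm i\theta^\top Z}]\Big|^2\Lambda_R(d\omega)\Lambda_Z(d\theta),\tag{7}
$$
and $\widehat{\mathrm{HSIC}}(f)$ is the same expression under the empirical distribution. Up to the scaling of $\lambda>0$, HSIC-X-pen is
$$
\hat f^\lambda\in\arg\min_{f\in\mathcal H}\ \widehat{\mathrm{HSIC}}(f)+\lambda\widehat{\mathcal R}(f).
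$$

**Theorem 3.1 (Risk of HSIC-X-pen).** *Assume (A1) and (A2), and let $\|\cdot\|_\infty$ be the supremum norm on $[-2,2]$.*

*(i) There is a random variable $\xi\ge0$ with $E[\xi]\le C\{n^{-1/2}+(n\lambda)^{-1}\}$ such that, simultaneously for all $\pi\in\mathcal I_{\rm in}$, $u\in\mathcal K_Z$ and $v\in\mathcal K_R$,*
$$
\mathcal R_\pi(\hat f^\lambda)-\mathcal R^*\le\xi+\lambda\|u\|_{\mathcal K_Z}^2\|v\|_{\mathcal K_R}^2+2\|\ell-v\|_\infty+2\|v\|_\infty\Big\|\frac{d\pi}{dP^Z}-u\Big\|_{L^1(P^Z)}.
$$

*(ii) If both kernels are Gaussian, $\lambda\to0$ and $n\lambda\to\infty$, then $E\|\hat f^\lambda-f^*\|^2\to0$.*

*(iii) Assume (Z1) and let $k_Z$ be the discrete kernel. With the kernel (6) and $\lambda=n^{-1/2}$,*
$$
E[\mathcal E_{\rm in}(\hat f^\lambda)]\le Cn^{-1/2},\qquad E[\mathcal E_{\rm out}(\hat f^\lambda)]\le Cn^{-1/4}.
$$
*For the squared loss, a Gaussian $k_R$ and $\lambda=(n\log^3n)^{-1/2}$, both bounds hold with $n/\log^3n$ in place of $n$.*

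Part (ii) holds for every distribution of $Z$. By (3), it controls the risk uniformly over $\mathcal I_\kappa$. Unlike the consistency theorem of Saengkyongam et al. (2022, Theorem 3.1), it allows both $\mathcal H$ and the set of invariant functions in $\mathcal H$ to be infinite-dimensional.

### 3.2 Scanning over Scales

Under (Z2), an intervention can concentrate on a very small region. We therefore test independence locally. Let $\mathcal B$ be the set of dyadic subcubes of $[0,1]^r$ with volume at least $1/n$, and let $n_B$ count the observations with $Z_i\in B$. With $k_R$ as in (6), put
$$
\hat\mu_B(f):=\frac1{n_B}\sum_{i:Z_i\in B}k_R(R_i^f,\cdot),\qquad\hat\mu(f):=\hat\mu_{[0,1]^r}(f).
$$
The estimator *HSIC-X-scan*, denoted by $\hat f^{\rm scan}$, minimizes $\widehat{\mathcal R}(f)$ over all $f\in\mathcal H$ that satisfy
$$
n_B\|\hat\mu_B(f)-\hat\mu(f)\|_{\mathcal K_R}^2\le36\log n\qquad\text{for all }B\in\mathcal B\text{ with }n_B>0.\tag{8}
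$$
If no function is feasible, it returns a fixed element of $\mathcal H$. The left side of (8) is $n^2/n_B$ times the empirical HSIC for the instrument kernel $\mathbf 1_B(z)\mathbf 1_B(z')$. The definition involves none of $\alpha$, $L$, $\kappa$ and $K$.

**Theorem 3.2 (Risk of HSIC-X-scan).** *Under (A1), (A2) and (Z2),*
$$
E[\mathcal E_{\rm in}(\hat f^{\rm scan})]\le C\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{4\alpha+r}},\qquad
E[\mathcal E_{\rm out}(\hat f^{\rm scan})]\le C\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{4\alpha+r}}.
$$

The exponent has the following explanation. Since $f^*$ is invariant, its risk is constant in $z$. Resolving $z\mapsto\mathcal R_z(f)$ only at scale $\delta$ therefore causes an error of order $\delta^\alpha\|f-f^*\|$, instead of $\delta^\alpha$. By (2), this error is at most of order $\delta^\alpha\sqrt{\mathcal E_{\rm in}(f)}$. It thus contributes $\delta^{2\alpha}$, which is balanced against the noise level $\sqrt{\log n/(n\delta^r)}$.

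The bounds on $\mathcal E_{\rm in}$ in both theorems also hold without (C), provided that $f^*$ is worst-case optimal over $\mathcal I_{\rm in}$ and $P^X\le\kappa P_z^X$ for almost all $z$. Indeed, the worst-case risk is then strongly convex, which gives $\|f-f^*\|^2\le\kappa\mathcal E_{\rm in}(f)$ by the argument in Appendix A.2. The proofs of these bounds use (A1) only through this inequality and the optimality of $f^*$.

## 4. Minimax Rates

Let $\mathcal M_1$ and $\mathcal M_2$ be the classes of models that satisfy (A1), (A2) and, respectively, (Z1) or (Z2).

Call $\mathcal H$ *rich* if there are $\beta\in\mathbb N$ and $b>0$ with the following property. For every smooth $u:[0,1]\to\mathbb R$ whose derivatives of orders $0,\dots,\beta$ are bounded by $b$, some member of $\mathcal H$ equals $u(x_1)$ on $[0,1]^d$. The Sobolev balls mentioned after (4) are rich. In this section, constants may also depend on $\beta$ and $b$.

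**Theorem 4.1 (Optimal rates within and beyond the support).** *Let $\mathcal H$ be rich and satisfy (4). Put*
$$
\psi_{n,1}:=n^{-1/2},\qquad\psi_{n,2}:=(\log n/n)^{2\alpha/(4\alpha+r)}.
$$
*Then, for $s\in\{1,2\}$ and all sufficiently large $n$,*
$$
\begin{aligned}
c\,\psi_{n,s}&\le\inf_{\hat f}\sup_{\mathcal M_s}E[\mathcal E_{\rm in}(\hat f)]\le C\,\psi_{n,s},\\
c\,\sqrt{\psi_{n,s}}&\le\inf_{\hat f}\sup_{\mathcal M_s}E[\mathcal E_{\rm out}(\hat f)]\le C\,\sqrt{\psi_{n,s}}.
\end{aligned}
$$
*The infima range over all estimators, whether or not they take values in $\mathcal H$. The upper bounds are attained by HSIC-X-pen for $s=1$ and by HSIC-X-scan for $s=2$.*

With $\mathcal I=\mathcal I_{\rm in}$, the models in the lower bound satisfy all hypotheses of Theorem 4.2 of Saengkyongam et al. (2022), up to centering $X$ and $Z$. They contain several environments whose regression functions are at mutual distance of order $t$. Exactly one environment is unconfounded. Its only trace in the data is a change of order $t^2$ in its noise distribution. Choosing the wrong environment costs $t^2$ within the support and $t$ beyond it.

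The exponent within the support can be written as $\alpha/(2\alpha+r/2)$. This is the usual nonparametric exponent with the dimension of the instrument halved. The next result shows that the gain is lost in general instrumental variable models.

**Proposition 4.2 (Slower rate without a confounding-removing intervention).** *Let $\ell(y)=y^2$ and let $\mathcal H$ be rich. Let $\mathcal M'$ consist of the models that satisfy (Z2), $|Y|\le1$ and $P_z^X=P^X$ for all $z$, and in which $\mathcal H$ contains both $f^0$ and a worst-case optimal predictor for $\mathcal I_{\rm in}$. Then, for all sufficiently large $n$,*
$$
\inf_{\hat f}\sup_{\mathcal M'}E[\mathcal E_{\rm in}(\hat f)]\ge c\,n^{-\alpha/(2\alpha+r)}.
$$

## 5. Conclusion and Future Work

A confounding-removing intervention makes the best invariant predictor worst-case optimal, also at unseen values of the instrument. It further makes this predictor learnable at a polynomial rate, however weak the instrument is. We have determined the optimal rate and shown that extending the support costs exactly a square root.

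Our finite sample results assume bounded responses, fixed kernels and global optimization. For continuous instruments we have proved consistency, but not rate optimality, of the unmodified HSIC-X-pen. The optimal rates remain open for classes that violate (4) and for losses that are not strongly convex.

## References

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. arXiv:2302.05404, 2023.

Christiansen, R., Pfister, N., Jakobsen, M. E., Gnecco, N., and Peters, J. A causal framework for distribution generalization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2022.

Davies, P. L. and Kovac, A. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 2001.

Duchi, J., Hashimoto, T., and Namkoong, H. Distributionally robust losses for latent covariate mixtures. *Operations Research*, 2023.

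Dümbgen, L. and Spokoiny, V. G. Multiscale testing of qualitative hypotheses. *Annals of Statistics*, 2001.

Gnecco, N., Peters, J., Engelke, S., and Pfister, N. Boosted control functions: Distribution generalization and invariance in confounded models. arXiv:2310.05805, 2023.

Gretton, A., Bousquet, O., Smola, A., and Schölkopf, B. Measuring statistical dependence with Hilbert–Schmidt norms. *Algorithmic Learning Theory*, 2005.

Gu, Y., Fang, C., Bühlmann, P., and Fan, J. Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715, 2024.

Holovchak, A., Saengkyongam, S., Meinshausen, N., Shen, X., and Gnecco, N. Invariant distributional prediction: A generative approach under exogenous shifts. arXiv:2612.22164, 2026.

Jakobsen, M. E. and Peters, J. Distributional robustness of K-class estimators and the PULSE. *Econometrics Journal*, 2022.

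Koyama, M. and Yamaguchi, S. When is invariance useful in an out-of-distribution generalization problem? arXiv:2008.01883, 2020.

Kühne, L., Schur, F., and Peters, J. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Rothenhäusler, D., Meinshausen, N., Bühlmann, P., and Peters, J. Anchor regression: Heterogeneous data meet causality. *Journal of the Royal Statistical Society, Series B*, 2021.

Saengkyongam, S., Henckel, L., Pfister, N., and Peters, J. Exploiting independent instruments: Identification and distribution generalization. *ICML*, 2022. arXiv:2202.01864.

Sagawa, S., Koh, P. W., Hashimoto, T. B., and Liang, P. Distributionally robust neural networks for group shifts. *ICLR*, 2020.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

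Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A. Proofs

### A.1 Proof of Theorem 2.1

Put $T:=X^{S^c}$ and $V:=h(U,\epsilon_Y)$. The pair $(T,V)$ is independent of $Z$ and has the same law under every intervention. Using a regular conditional distribution, define $\Gamma(s,a):=E[\ell(V-a)\mid T=s]$.

For a Borel function $\phi$, let $f_\phi(x):=f^0(x)+\phi(x^{S^c})$. Its residual $V-\phi(T)$ has the same law under every intervention, and its risk is $E[\Gamma(T,\phi(T))]$. Call $\phi$ *admissible* if $E[\phi(T)^2]<\infty$. In that case $f_\phi\in\mathcal F_{\rm inv}$.

As in Saengkyongam et al. (2022), we compare an arbitrary predictor with one of this form. We replace their use of Jensen's inequality by a selection argument.

**Step (1):** *For each $f\in\mathcal F$ there is an admissible $\phi$ with $\mathcal R(f_\phi)\le\mathcal R_{\pi_*}(f)$.*

Let $\tau:=f-f^0$. Condition (C) and $\epsilon_Y\perp\!\!\!\perp(X,U)$ give $V\perp\!\!\!\perp X\mid T$ under $P_{\pi_*}$. Hence $\mathcal R_{\pi_*}(f)=E_{\pi_*}[\Gamma(T,\tau(X))]$.

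For $u\in(0,1)$, let $\phi_{z,u}(s)$ be the $u$-quantile of the law of $\tau(X)$ given $(Z,T)=(z,s)$ under $P$. This is also the conditional law under $P_{\pi_*}$, because $dP_{\pi_*}/dP$ is a function of $Z$. Since $T\perp\!\!\!\perp Z$, Tonelli's theorem yields
$$
\iint\mathcal R(f_{\phi_{z,u}})\,du\,\pi_*(dz)=\mathcal R_{\pi_*}(f),\qquad
\iint E[\phi_{z,u}(T)^2]\,du\,P^Z(dz)=\|\tau\|^2<\infty.
$$
By the first identity, $\mathcal R(f_{\phi_{z,u}})\le\mathcal R_{\pi_*}(f)$ on a set of positive $\pi_*\otimes du$ measure. By the second identity and $\pi_*\ll P^Z$, almost every $\phi_{z,u}$ in this set is admissible.

**Step (2):** *Conclusion.* With $\phi$ ranging over admissible functions, Step (1) gives
$$
\inf_{f\in\mathcal F}\sup_{\pi\in\mathcal I}\mathcal R_\pi(f)\ \ge\ \inf_{f\in\mathcal F}\mathcal R_{\pi_*}(f)\ \ge\ \inf_\phi\mathcal R(f_\phi)\ \ge\ \inf_{f\in\mathcal F}\sup_{\pi\in\mathcal I}\mathcal R_\pi(f).
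$$
So all these values are equal. Since $\mathcal R=\mathcal R_{\pi_*}$ on $\mathcal F_{\rm inv}$, the value $\mathcal R^*$ lies between the second and the third. This proves (i).

In (ii), $f^*$ therefore minimizes $\mathcal R_{\pi_*}$ over $\mathcal F$. So does the function $f_\phi$ that Step (1) assigns to $f^*$. Strict convexity gives $f^*=f_\phi$ almost surely under $P^X_{\pi_*}$, and hence under $P^X_\pi$. Thus $R^{f^*}$ has the same law under $P_\pi$ and $P_{\pi_*}$. This is its training law because $f^*\in\mathcal F_{\rm inv}$. ∎

### A.2 Proof of Proposition 2.2

By Appendix A.1, $f^*$ minimizes $\mathcal R_{\pi_*}$ over $\mathcal F$, with value $\mathcal R^*$. Since $\ell(y)-y^2$ is convex, for $s\in(0,1)$ we have
$$
\mathcal R_{\pi_*}\big((1-s)f^*+sf\big)+s(1-s)E_{\pi_*}[(f-f^*)^2(X)]\le(1-s)\mathcal R^*+s\mathcal R_{\pi_*}(f).
$$
The first term is at least $\mathcal R^*$. Subtract $\mathcal R^*$, divide by $s$, let $s\to0$ and use $P^X\le\kappa P^X_{\pi_*}$. This gives (2).

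Let $\pi\in\mathcal I_\kappa$. Then $P^X_\pi\ll P^X\ll P^X_{\pi_*}$. By Theorem 2.1(ii), $\mathcal R_\pi(f^*)=\mathcal R^*$ and $|R^{f^*}|\le2$ almost surely under $P_\pi$. For $f\in\mathcal H$ we then have $|R^f|\le4$, so
$$
\mathcal R_\pi(f)-\mathcal R^*\le\ell'(4)\,E_\pi|f(X)-f^*(X)|\le\ell'(4)\sqrt\kappa\,\|f-f^*\|.
$$
This is the first bound in (3). The second follows from it, from (2) and from $0\le\mathcal E_{\rm in}(f)\le\ell(2)$. ∎

### A.3 Proof of Theorem 3.1

**Step (1):** *Uniform deviations.* Let $Q$ be any law of $(X,Y,Z)$ with $|Y|\le1$, and let $Q_m$ be the empirical law of $m$ independent draws. Let $G(y,z)$ be real-valued, bounded by $B_0$ and $B_1$-Lipschitz in $y$ on $[-2,2]$. We claim that
$$
E\sup_{f\in\mathcal H}\big|(Q_m-Q)G(R^f,Z)\big|^2\le C(B_0+B_1)^2/m.\tag{9}
$$

The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that, for $B_1$-Lipschitz maps $\chi_i$ with $\chi_i(0)=0$,
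$$
E\sup_f\Big|\sum_i\sigma_i\chi_i(f(x_i))\Big|\le2B_1\,E\sup_f\Big|\sum_i\sigma_if(x_i)\Big|.
$$
After symmetrization, apply it to $\chi_i(a)=G(Y_i-a,Z_i)-G(Y_i,Z_i)$. By (4), the unsquared supremum in (9) has mean at most $2(B_0+2B_1K)/\sqrt m$. Changing one observation changes it by at most $2B_0/m$. Its variance is therefore at most $B_0^2/m$ by the Efron–Stein inequality. This proves (9).

Write $H:=\mathrm{HSIC}^{1/2}$ and $\widehat H:=\widehat{\mathrm{HSIC}}{}^{1/2}$, and put
$$
\zeta:=\sup_{f\in\mathcal H}|\widehat H(f)-H(f)|,\qquad\zeta':=\sup_{f\in\mathcal H}|\widehat{\mathcal R}(f)-\mathcal R(f)|.
$$
By (9), $E[\zeta']\le Cn^{-1/2}$.

By (7), $H$ and $\widehat H$ are norms of two functions in $L^2(\Lambda_R\otimes\Lambda_Z)$. Pointwise, the difference of these functions is bounded by the sum of the errors of the three empirical characteristic functions. Move the supremum inside the integral and apply (9) to real and imaginary parts. This gives
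$$
E[\zeta^2]\le\frac Cn\int(1+\omega^2)\,\Lambda_R(d\omega)\le\frac Cn.
$$

**Step (2):** *Proof of (i).* Let $w:=d\pi/dP^Z$ and $A:=\|u\|_{\mathcal K_Z}\|v\|_{\mathcal K_R}$. The quantity $H(f)$ is the Hilbert–Schmidt norm of the cross-covariance operator (Gretton et al., 2005). Hence $|\mathrm{Cov}(u(Z),v(R^f))|\le AH(f)$.

We have $\mathcal R_\pi(f)-\mathcal R(f)=\mathrm{Cov}(w(Z),\ell(R^f))$. Replacing first $\ell$ by $v$ and then $w$ by $u$ gives, for $f\in\mathcal H$,
$$
\mathcal R_\pi(f)\le\mathcal R(f)+AH(f)+2\|\ell-v\|_\infty+2\|v\|_\infty\|w-u\|_{L^1(P^Z)}.
$$
Now use $Ax\le x^2/\lambda+\lambda A^2/4$ twice, then the definition of $\hat f^\lambda$ and $H(f^*)=0$:
$$
\begin{aligned}
\mathcal R(\hat f^\lambda)+AH(\hat f^\lambda)
&\le\widehat{\mathcal R}(\hat f^\lambda)+A\widehat H(\hat f^\lambda)+\zeta'+A\zeta\\
&\le\widehat{\mathcal R}(\hat f^\lambda)+\widehat H(\hat f^\lambda)^2/\lambda+\zeta'+\zeta^2/\lambda+\lambda A^2/2\\
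&\le\mathcal R^*+2\zeta'+2\zeta^2/\lambda+\lambda A^2/2.
\end{aligned}
$$
This proves (i) with $\xi:=2\zeta'+2\zeta^2/\lambda$.

**Step (3):** *Proof of (ii).* A Gaussian RKHS is dense in the continuous functions on any compact set, and in $L^1$ of any probability measure (Steinwart and Christmann, 2008, Section 4.6). Given $\varepsilon>0$, take $\pi=\pi_*$ in (i). Choose first $v$ and then $u$ so that the last two terms sum to at most $\varepsilon$. Then $\limsup_nE[\mathcal R_{\pi_*}(\hat f^\lambda)-\mathcal R^*]\le\varepsilon$, and (2) gives the claim.

**Step (4):** *Proof of (iii).* For the discrete kernel, we can take $u=w$ on $\{1,\dots,k\}$, with $\|u\|_{\mathcal K_Z}=(\sum_zw(z)^2)^{1/2}\le\kappa k$. For the kernel (6), take a fixed $v$ that equals $\ell$ on $[-2,2]$. Part (i) then gives $\mathcal E_{\rm in}(\hat f^\lambda)\le\xi+C\lambda$, which proves the first bound.

For $k_R(y,y')=e^{-(y-y')^2/(2\sigma^2)}$, the functions $e_j(y):=(y/\sigma)^je^{-y^2/(2\sigma^2)}/\sqrt{j!}$ satisfy $k_R(y,y')=\sum_{j\ge0}e_j(y)e_j(y')$. Put
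$$
v(y):=y^2e^{-y^2/(2\sigma^2)}\sum_{j<J}\frac{(y^2/(2\sigma^2))^j}{j!}=\sigma^2\sum_{j<J}\frac{\sqrt{(2j+2)!}}{2^jj!}\,e_{2j+2}(y).
$$
Since $\binom{2j}{j}\le4^j$, we have $\|v\|^2_{\mathcal K_R}\le4\sigma^4J^3$. For the squared loss, Taylor's formula gives $\|\ell-v\|_\infty\le4(2/\sigma^2)^J/J!$. With $J=\lceil\log n\rceil$, this error is at most $C/n$. Hence
$$
E[\mathcal E_{\rm in}(\hat f^\lambda)]\le C\{n^{-1/2}+(n\lambda)^{-1}+\lambda\log^3n\}\le C(\log^3n/n)^{1/2}.
$$
In both cases, the bound on $\mathcal E_{\rm out}$ follows from (3) and Jensen's inequality. ∎

### A.4 Proof of Theorem 3.2

Since $\mathcal E_{\rm in}\le\ell(2)$ on $\mathcal H$, we may assume that $n$ exceeds a constant. Write $\hat f:=\hat f^{\rm scan}$. Let $\delta$ be a power of $1/2$ within a factor two of $(\log n/n)^{1/(4\alpha+r)}$. Then $\sqrt{\log n/(n\delta^r)}\le C\delta^{2\alpha}$, and the dyadic cubes of side $\delta$ belong to $\mathcal B$.

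**Step (1):** *A sampling inequality.* We use a standard argument from scattered data approximation (Wendland, 2005). Suppose that each closed dyadic cube of side $\delta$ contains a point at which a function $F$ satisfies $|F|\le\varepsilon$. If $\delta$ is small enough, depending on $\alpha$ and $r$, then
$$
\sup_{[0,1]^r}|F|\le2\varepsilon+C\delta^\alpha[F]_\alpha.\tag{10}
$$

To see this, note that by equivalence of norms and scaling, every polynomial $T$ of degree at most $\lceil\alpha\rceil-1$ satisfies $\sup_Q|\nabla T|\le C_1a^{-1}\sup_Q|T|$ on any cube $Q$ of side $a$. Fix a power of two $M\ge2C_1\sqrt r$. Let $Q$ be a closed dyadic cube of side $M\delta\le1$, and let $T$ be the Taylor polynomial of $F$ of that degree at its center. Then $\rho:=\sup_Q|F-T|\le C\delta^\alpha[F]_\alpha$.

Every point of $Q$ is within distance $\sqrt r\,\delta$ of a point of $Q$ at which $|T|\le\varepsilon+\rho$. Hence $\sup_Q|T|\le\varepsilon+\rho+\frac12\sup_Q|T|$. It follows that $\sup_Q|F|\le2\varepsilon+3\rho$, which proves (10).

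**Step (2):** *A high-probability event.* Let $\mu_B(f):=E[k_R(R^f,\cdot)\mid Z\in B]$, $\mu:=\mu_{[0,1]^r}$ and
$$
\zeta_B:=\sup_{f\in\mathcal H}\|\hat\mu_B(f)-\mu_B(f)\|_{\mathcal K_R}.
$$
Condition on the set of indices $i$ with $Z_i\in B$, and suppose it is nonempty. The corresponding observations are i.i.d. from $P(\cdot\mid Z\in B)$.

The norm in $\zeta_B$ is the $L^2(\Lambda_R)$ distance between an empirical and a true characteristic function. By (9), the conditional mean of $\zeta_B$ is therefore at most $C/\sqrt{n_B}\le\sqrt{\log n/n_B}$. Changing one observation changes $\zeta_B$ by at most $2/n_B$. McDiarmid's inequality shows that
$$
\zeta_B\le3\sqrt{\log n/n_B}\tag{11}
$$
fails with probability at most $n^{-2}$.

We have $|\mathcal B|\le2n$, and $n\delta^r$ grows at least as a positive power of $n$. By a union bound and Chernoff's inequality, the following two statements hold with probability at least $1-3/n$:

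- Inequality (11) holds for all $B\in\mathcal B$ with $n_B>0$.
- Every dyadic cube of side $\delta$ has $n_B\ge n\delta^r/(2\kappa)$.

We work on this event.

**Step (3):** *Conclusion.* Since $f^*\in\mathcal F_{\rm inv}$, we have $\mu_B(f^*)=\mu(f^*)$ for all $B$. By (11), $f^*$ satisfies (8). Therefore $\hat f$ satisfies (8) and $\widehat{\mathcal R}(\hat f)\le\widehat{\mathcal R}(f^*)$.

Fix $v\in\mathcal K_R$ equal to $\ell$ on $[-2,2]$. Treating $\hat f$ as fixed, put
$$
D(z):=\mathcal R_z(\hat f)-\mathcal R_z(f^*),\qquad\bar D:=E[D(Z)]=\mathcal R(\hat f)-\mathcal R^*.
$$
By the reproducing property, $\mathcal R(f)=\langle v,\mu(f)\rangle$ and $\widehat{\mathcal R}(f)=\langle v,\hat\mu(f)\rangle$. So (11) gives $\bar D\le C\sqrt{\log n/n}\le C\delta^{2\alpha}$. For every dyadic cube $B$ of side $\delta$, (8) and (11) give
$$
\big|E[D(Z)\mid Z\in B]-\bar D\big|=\big|\langle v,\mu_B(\hat f)-\mu(\hat f)\rangle\big|\le12\|v\|_{\mathcal K_R}\sqrt{\log n/n_B}\le C\delta^{2\alpha}.
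$$

The continuous function $D$ attains its conditional mean somewhere in the closure of $B$. We can thus apply (10) to $F=D-\bar D$. Together with (5) and (2), this yields
$$
\mathcal E_{\rm in}(\hat f)\le\sup_zD(z)\le C\delta^{2\alpha}+C\delta^\alpha\|\hat f-f^*\|\le C\delta^{2\alpha}+C\delta^\alpha\sqrt{\mathcal E_{\rm in}(\hat f)}.
$$
Hence $\mathcal E_{\rm in}(\hat f)\le C\delta^{2\alpha}$. The complementary event contributes at most $3\ell(2)/n$ to the expectation. The bound on $\mathcal E_{\rm out}$ follows from (3) and Jensen's inequality. ∎

### A.5 Proof of Theorem 4.1

The upper bounds are Theorems 3.1(iii) and 3.2. For the lower bounds, let $c_1\in(0,1]$ be a small constant and let $n$ be large.

**Step (1):** *Environments.* We define an amplitude $t$, a number $N$ of environments, weights $w_0(z),\dots,w_{N-1}(z)$ that sum to one, and a set $\mathcal J$ of hypotheses.

For $s=1$, let $Z$ be uniform on $\{1,\dots,k\}$. Put
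$$
t:=c_1n^{-1/4},\quad N:=2,\quad w_1(z):=\mathbf 1\{z=1\},\quad w_0:=1-w_1,\quad\mathcal J:=\{0,1\}.
$$

For $s=2$, let $Z$ be uniform on $[0,1]^r$. Put $\delta:=1/\lceil(n/\log n)^{1/(4\alpha+r)}\rceil$ and $t:=c_1\delta^\alpha$. Let $N$ be the largest power of two with $N\le\delta^{-r}$ and $tN^\beta\le b$. Then $\log(N-1)\ge c\log n$, with $c$ not depending on $c_1$.

Fix a smooth function with values in $[0,1]$ and compact support in $(0,1)^r$ that equals one on a subcube. Let $w_1,\dots,w_{N-1}$ be copies of it, rescaled to $N-1$ disjoint open cubes of side $\delta$ in $[0,1]^r$. Put $w_0:=1-\sum_{l\ge1}w_l$ and $\mathcal J:=\{1,\dots,N-1\}$.

In both cases $t^2$ is of order $\psi_{n,s}$, and for large $n$ we have $t\le1/6$ and $tN^\beta\le b$.

**Step (2):** *Functions with identically distributed differences.* Let $\varphi\ne0$ be smooth with compact support in $(0,1)$. Assume that $\varphi(1-u)=-\varphi(u)$ and that its derivatives of orders $0,\dots,\beta$ are bounded by one. Since $N$ is a power of two, there is an $N\times N$ matrix $(H_{lm})$ with entries $\pm1$ and orthogonal rows. Put
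$$
\phi_l(x):=\sum_{m=0}^{N-1}H_{lm}\,\varphi(Nx_1-m),\qquad f_l:=t\phi_l.
$$
By richness, we may regard each $f_l$ as a member of $\mathcal H$.

Let $X$ be uniform on $[0,1]^d$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P^X)$. Then $E[\phi_l(X)]=0$ and $\langle\phi_l,\phi_j\rangle=\gamma\mathbf 1\{l=j\}$, where $\gamma:=\int\varphi^2\in(0,1]$.

Two distinct rows differ in exactly half of their entries, and $\varphi$ is antisymmetric. Hence $f_l(X)-f_j(X)$ has *the same law for all $l\neq j$*. This law is symmetric and supported in $[-2t,2t]$. Let $A$ be a random variable with this law.

**Step (3):** *The models.* Fix an integer $\nu\ge4$ so large that $nt^{\nu+1}\to0$; it can be chosen independently of $c_1$. Let $\eta$ have density $q(y)\propto(1/4-y^2)_+^\nu$, and let $\tilde q$ be the density of $\eta+A$.

In model $j\in\mathcal J$, given $Z=z$, draw a hidden label $l$ with probability $w_l(z)$. Draw $X$, $\eta$ and $A$ independently of each other and of $(Z,l)$, and set
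$$
Y:=f_l(X)+\eta+\mathbf 1\{l=j\}A,\qquad V:=Y-f_j(X).\tag{12}
$$
Then $|Y|\le1$ and $|V|\le1$. By Step (2), $V$ has density $\tilde q$ given any label, so $V\perp\!\!\!\perp Z$. Given the label $j$, $V$ is also independent of $X$.

Next, choose $2N$ distinct points $z_{l,\pm}$ outside the support of $Z$. At $z_{l,\pm}$, let $(X,V)$ have density
$$
\tilde q(y)\{1\pm y\,\phi_l(x)\},\qquad x\in[0,1]^d.\tag{13}
$$
This function is nonnegative, and its marginals are again the uniform law and $\tilde q$. At all remaining values of $z$, let $X$ and $V$ be independent with these marginals.

Put $U:=V$, $h(U,\epsilon_Y):=U$ and $f^0:=f_j$. Let $g(z,u,\epsilon_X)$ sample from the law of $X$ given $V=u$ specified at $z$. Since the law of $V$ does not depend on $z$, this is a model of the form in Section 2.

We check that it belongs to $\mathcal M_s$.

- *(A1).* Take $\pi_*:=P^Z(\cdot\mid w_j(Z)=1)$. Under $P_{\pi_*}$ we have $X\perp\!\!\!\perp U$, and $X$ is uniform under every intervention. So (A1) holds even with $\kappa=1$, and every intervention belongs to $\mathcal I_{\rm out}$.
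- *(A2).* Since $V$ is symmetric and $\ell$ is even and convex, the invariant function $f_j$ minimizes $\mathcal R_{\pi_*}$. It therefore solves (1).
- *(Z1) or (Z2).* Only (5) needs an argument. With the same $(X,\eta,A)$, the responses (12) for the labels $l$ and $0$ differ by at most $4t$. Since $\ell''$ is bounded on $[-2,2]$, on $[0,1]^r$ we have
$$
\mathcal R_z(f)-\mathcal R_z(f')=a_0+\sum_{l\ge1}a_lw_l(z),\qquad|a_l|\le Ct\|f-f'\|\quad(l\ge1).
$$
The $w_l$ with $l\geq1$ have disjoint supports. The seminorm is therefore at most $Ct\delta^{-\alpha}\|f-f'\|=Cc_1\|f-f'\|$. So (5) holds if $c_1$ is small.

**Step (4):** *The models cannot be distinguished.* Let $I:=\{y:|y|\le1/2-2t\}$. Both $q$ and $\tilde q$ give $I^c$ mass at most $Ct^{\nu+1}$.

For $y\in I$, put $\rho:=1/2-|y|\ge2t$. Then $q(y)\ge c\rho^\nu$, and $|q''|\le C\rho^{\nu-2}$ on $[y-2t,y+2t]$. Since $E[A]=0$, Taylor's formula gives $|\tilde q(y)-q(y)|\le Ct^2\rho^{\nu-2}$. As $\nu\ge4$,
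$$
\int_I\frac{\tilde q^2}{q}=\int_I\frac{(\tilde q-q)^2}{q}+2\int_I\tilde q-\int_Iq\le1+Ct^4.
$$
Let $q^\circ$ be $\tilde q$ conditioned on $I$. Then $d_{\rm TV}(q^\circ,\tilde q)\le Ct^{\nu+1}$ and $\mathrm{KL}(q^\circ\|q)\le\chi^2(q^\circ\|q)\le Ct^4$.

Let $P_j$ be the law of $(X,Y,Z)$ in model $j$. Define $P_j^\circ$ by using noise with density $q^\circ$ in place of $\eta+A$ for the label $j$. Define a reference law $Q$ by $Y=f_l(X)+\eta$ for all labels; it does not depend on $j$.

The laws $P_j^{\otimes n}$ and $(P_j^\circ)^{\otimes n}$ differ by at most $Cnt^{\nu+1}\to0$ in total variation. Revealing the label can only increase the Kullback–Leibler divergence, so
$$
\mathrm{KL}\big((P_j^\circ)^{\otimes n}\,\|\,Q^{\otimes n}\big)\le CnE[w_j(Z)]\,t^4\le D_n:=\begin{cases}Cc_1^4,&s=1,\\ Cc_1^4\log n,&s=2.\end{cases}
$$

We now use two standard testing bounds (Tsybakov, 2009, Chapter 2). Under one of the laws $(P_j^\circ)^{\otimes n}$, any estimator of $j$ errs with probability at least

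- $1/2-\sqrt{D_n/2}$ for $s=1$, by Pinsker's inequality;
- $1-(D_n+\log2)/\log(N-1)$ for $s=2$, by Fano's inequality.

For small $c_1$ and large $n$, every estimator $\hat\jmath$ thus satisfies
$$
\max_{j\in\mathcal J}P_j^{\otimes n}(\hat\jmath\ne j)\ge1/4.\tag{14}
$$

**Step (5):** *Reduction to testing.* A function that is not square-integrable has infinite risk in these models, so it suffices to consider $f\in\mathcal F$. Define the seminorm $|\tau|_\circ:=\max_l|\langle\tau,\phi_l\rangle|\le\|\tau\|$. In model $j$, (2) with $\kappa=1$ gives
$$
\mathcal E_{\rm in}(f)\ge|f-f_j|_\circ^2.
$$

Let $\tau:=f-f_j$. Convexity gives $\ell(V-\tau(X))\ge\ell(V)-\ell'(V)\tau(X)$, and symmetry gives $E[\ell'(V)]=0$. Integrating against (13), we obtain
$$
\mathcal R_{z_{l,\pm}}(f)-\mathcal R^*\ge\mp E[V\ell'(V)]\,\langle\tau,\phi_l\rangle.
$$
Since $y\ell'(y)\ge2y^2$, we have $E[V\ell'(V)]\ge2E[\eta^2]>0$. Maximizing over $l$ and the sign yields
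$$
\mathcal E_{\rm out}(f)\ge c\,|f-f_j|_\circ.
$$

Given an estimator $\hat f$, let $\hat\jmath$ minimize $|\hat f-f_l|_\circ$ over $l\in\mathcal J$. For $l\ne j$ we have $|f_l-f_j|_\circ=\gamma t$, so $\hat\jmath\ne j$ implies $|\hat f-f_j|_\circ\ge\gamma t/2$. By (14), in one of the models $E[\mathcal E_{\rm in}(\hat f)]\ge ct^2$ and $E[\mathcal E_{\rm out}(\hat f)]\ge ct$. Since $t^2$ is of order $\psi_{n,s}$, the theorem follows. ∎

### A.6 Proof of Proposition 4.2

Let $e_1,e_2$ be the functions $\phi_0,\phi_1$ from Appendix A.5 with $N=2$, scaled to have norm one. Let $q$ be as there with $\nu=4$, and let $\sigma^2$ be its variance. Put $\delta:=n^{-1/(2\alpha+r)}$ and $t:=\delta^\alpha$.

Let $\chi:[0,1]^r\to[-1,1]$ be smooth, equal to $1$ on one fixed cube and to $-1$ on another. Let $w$ be a bump of side $\delta$ as in Appendix A.5, supported in the first cube. For a small constant $a>0$ and $j\in\{0,1\}$, define
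$$
m_z^j:=a\{(1-jt\,w(z))\,e_1+\chi(z)\,e_2\}.
$$

In model $j$, $Z$ is uniform on $[0,1]^r$. Given $Z=z$, the pair $(X,Y)$ has density $q(y)\{1+y\,m_z^j(x)/\sigma^2\}$ for $x\in[0,1]^d$. Outside the support of $Z$, set $m_z^j:=0$. For small $a$, the factor in braces is at least $1/2$.

For every $z$, $X$ is uniform and $Y$ has density $q$. So this is a model as in Section 2, with $f^0=0$ on $[0,1]^d$ and $U=Y$. Its risks are
$$
\mathcal R_z(f)=\sigma^2+\|f\|^2-2\langle f,m_z^j\rangle.
$$
Hence (5) holds for small $a$.

Let $W_j(f):=\max_{z\in[0,1]^r}\mathcal R_z(f)-\sigma^2$. By continuity in $z$, this is the worst-case risk over $\mathcal I_{\rm in}$ minus $\sigma^2$. Projecting $f$ onto the span of $e_1,e_2$ does not increase $W_j$, and $W_j(f)>0=W_j(0)$ if $\|f\|>2\sqrt2a$. So $W_j$ has a minimizer in this span with norm at most $2\sqrt2a$. For small $a$ it belongs to $\mathcal H$ by richness. Both models therefore lie in $\mathcal M'$.

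Let $f\in\mathcal F$ and $\theta:=\langle f,e_2\rangle$. Evaluating the risk where $\chi=-1$ and where $w=1$, respectively, gives
$$
W_0(f)\ge-a^2+2a\theta,\qquad W_1(f)\ge-a^2(1-t)^2-2a\theta.
$$
Since $\chi=1$ on the support of $w$, we also have
$$
W_0(ae_1)=-a^2,\qquad W_1\big(ae_1+\tfrac{at}{2}e_2\big)=-a^2+a^2t+a^2t^2/4.
$$
The excess risks of $f$ in the two models thus sum to at least $a^2t(1-5t/4)$. For large $n$, this is at least $a^2t/2$.

The $\chi^2$-divergence between the laws of one observation is at most $Ca^2t^2\delta^r=Ca^2/n$. For small $a$, Pinsker's inequality shows that the two sample laws are within total variation distance $1/2$. Integrating against their minimum shows that the two expected excess risks of any estimator sum to at least $a^2t/4$. Since $t=n^{-\alpha/(2\alpha+r)}$, the claim follows. ∎
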